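\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[algo2e,linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ot}{\tilde O}
\newcommand{\Atot}{\mathcal A_{\mathrm{tot}}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\one}{\mathbf 1}
\newcommand{\be}{\mathbf e}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\code}[1]{\textnormal{\texttt{#1}}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
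\DeclareMathOperator{\wid}{wid}
\SetKwInput{KwInput}{Input}

\title{Multiscale Anchored Proximal Iteration:\\ Solving Discounted MDPs in $\Ot(\nnz(P)\sqrt{\Atot})$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that computes an $\epsilon$-optimal policy of a discounted Markov decision process with $\Atot$ state-action pairs and known transition matrix $P$ in $\Ot(\nnz(P)\sqrt{\Atot})$ time. The accuracy and the horizon $(1-\gamma)^{-1}$ enter only through polylogarithmic factors. For sparse instances with $n$ states the running time is $\Ot(n^{3/2})$. Earlier bounds with such a dependence on the horizon came from general linear programming and were about $n^{2.37}$. Our starting point is a structural fact: in the coordinates defined by any fully mixed policy, every $j\times j$ minor of the constraint matrix is at most $4^j$ in absolute value. We then show that linear inequalities with exponentially bounded minors can be solved with a number of matrix-vector products that grows as the square root of the inverse accuracy. The method is a proximal iteration tied to moving averages of its own iterates at all dyadic time scales. These averages limit the movement of the iterates enough that a small preconditioner can be maintained throughout.
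\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

Planning in a known Markov decision process is the basic computational problem of stochastic control. We study its tabular, discounted form. A \emph{discounted Markov decision process (DMDP)} has a set $\mathcal S$ of $n$ states and a set $\mathcal A$ of $\Atot$ state-action pairs, at least one for each state. It also has a row-stochastic transition matrix $P\in\R^{\mathcal A\times\mathcal S}$, rewards $r\in[0,1]^{\mathcal A}$, and a discount factor $\gamma\in(0,1)$. The value $v^\pi(s)$ of a policy $\pi$ is its expected discounted reward from state $s$, and $v^\star$ is the entrywise maximum over all policies. A policy is \emph{$\epsilon$-optimal} if $v^\pi\ge v^\star-\epsilon\one$, and a vector $v$ is \emph{$\epsilon$-optimal} if $\norm{v-v^\star}_\infty\le\epsilon$. We work in the \emph{offline setting}, where $P$ is given as a list of its $\nnz(P)$ nonzero entries.

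One family of algorithms descends from value iteration \cite{Tse90}. Its steps are cheap, but their number is polynomial in the horizon $(1-\gamma)^{-1}$. Variance reduction lowers the cost of the steps \cite{SWWY18}. Jin, Karmarkar, Sidford and Wang combined it with truncation to obtain $\Ot(\nnz(P)+\Atot(1-\gamma)^{-2})$ time \cite{JKSW24}, and later gave a further trade-off \cite{JKSW25}. They asked for the optimal sample complexity of model-free methods and for the optimal running time. The sample question has since been answered by Chen, Lu and Zhang \cite{CLZ26}. The running time is much less well understood, particularly for long horizons.

Interior point methods (IPMs) form a second family. They pay only logarithmically for the horizon, but each step solves a weighted least squares problem. When transitions are deterministic, these problems reduce to Laplacian systems, and Daitch and Spielman used this to obtain $\Ot(\Atot^{3/2})$ time for the more general lossy flow problem \cite{DS08}. Random transitions create rows with three or more nonzeros, and least squares with such rows can be as hard as solving arbitrary linear systems \cite{KZ17}. The known IPM bounds for DMDPs therefore use dense linear algebra. They are superquadratic in $n$ even when the input has size $O(n)$.

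In contrast, a \emph{fixed} policy can be evaluated in nearly linear time at every horizon, using directed Laplacian solvers \cite{CKP16,CKK18}. This leads to the question we study. \emph{Can fast policy evaluation be turned into fast policy optimization? In particular, does the Daitch--Spielman bound hold for arbitrary transitions?}

\subsection{Our results}

We answer both questions positively. Here $\Ot(\cdot)$ hides polylogarithmic factors in $\Atot$, $(1-\gamma)^{-1}$, $\epsilon^{-1}$ and $\delta^{-1}$.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a DMDP and $\epsilon,\delta\in(0,1)$, runs in $\Ot(\nnz(P)\sqrt{\Atot})$ time and, with probability $1-\delta$, returns a deterministic $\epsilon$-optimal policy and $\epsilon$-optimal values.
\end{theorem}

The algorithm accesses $P$ only through $\Ot(\sqrt{\Atot})$ matrix-vector products and policy evaluations, together with their transposes. Apart from these it uses $\Ot(\Atot^{3/2})$ time and $\Ot(\Atot)$ space. It does not use fast matrix multiplication. Table~\ref{tab} compares it with earlier work.

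\begin{table}[ht]
\centering
\caption{Offline running times, up to polylogarithmic factors. The last column takes $\nnz(P)=O(n)$.}\label{tab}
\begin{tabular}{@{}lcc@{}}
\toprule
\textbf{Algorithm}&\textbf{Runtime}&\textbf{Sparse case}\\
\midrule
Value iteration \cite{Tse90}&$\nnz(P)(1-\gamma)^{-1}$&$n(1-\gamma)^{-1}$\\
Truncated variance reduction \cite{JKSW24}&$\nnz(P)+\Atot(1-\gamma)^{-2}$&$n(1-\gamma)^{-2}$\\
Sample reuse \cite{JKSW25}&$\nnz(P)+\sqrt{\nnz(P)\Atot}\,(1-\gamma)^{-1}$&$n(1-\gamma)^{-1}$\\
IPM \cite{LS14,LS15}&$\nnz(P)\sqrt n+n^{2.5}$&$n^{2.5}$\\
IPM \cite{BLL21}&$\Atot n+n^{2.5}$&$n^{2.5}$\\
IPM \cite{CLS19}&$\Atot^{2.372}$&$n^{2.372}$\\
\textbf{Theorem~\ref{thm:main}}&$\nnz(P)\sqrt{\Atot}$&$n^{1.5}$\\
\bottomrule
\end{tabular}
\end{table}

Theorem~\ref{thm:main} follows from a general result on linear inequalities. Call a matrix \emph{$\Gamma$-bounded} if, for every $j$, all of its $j\times j$ minors have absolute value at most $\Gamma^j$. For example, totally unimodular matrices are $1$-bounded. A \emph{product oracle of cost $T$} for a matrix $K$ takes a vector $u$ and an accuracy $\xi\in(0,1/2)$. In time $T\,\mathrm{polylog}(1/\xi)$, using fresh randomness, it returns $Ku$ or $K^\top u$ up to error $\xi\norm u_2$ with probability $1-\xi$. We always take $T$ to be at least the sum of the dimensions of $K$.

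\begin{theorem}\label{thm:ineq}
Let $K$ be an $O(1)$-bounded matrix and $c$ a vector, both given by product oracles of cost $T$, and let $R\ge1$. Suppose that some $z^\star\ge0$ satisfies
\[
Kz^\star\ge c,\qquad \norm{z^\star}_1+\norm{Kz^\star-c}_1\le R .
\]
Then with probability $1-\delta$ one can find $z\ge-\one$ with $Kz\ge c-\one$, using $\Ot(\sqrt R)$ oracle calls and $\Ot(\sqrt R\,(T+R))$ time. Here $\Ot$ hides polylogarithmic factors in $R$, $\delta^{-1}$ and the dimensions.
\end{theorem}

Mirror prox \cite{Nem04}, which uses only a bound on the entries, needs $\Ot(R)$ products for this task. Since the horizon is nearly free in Theorem~\ref{thm:main}, the same bound also holds for average reward.

\begin{corollary}\label{cor:avg}
Suppose an MDP has a solution $(g^\star,h)\in\R\times\R^n$ of the equations $g^\star+h(s)=\max_{a\text{ at }s}(r+Ph)_a$, as every weakly communicating MDP does. Given $\Delta\ge\max\{1,\max h-\min h\}$, a policy with average reward at least $g^\star-\epsilon$ from every state can be found with probability $1-\delta$ in time $\nnz(P)\sqrt{\Atot}\,\mathrm{polylog}(\Atot\Delta/(\epsilon\delta))$.
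\end{corollary}

\paragraph{Comparison with earlier approaches.}
On sparse instances Theorem~\ref{thm:main} improves on every other row of Table~\ref{tab} once the horizon exceeds $\sqrt n$ by a polynomial factor. It does not dominate in all regimes. Value iteration and its variants remain faster for short horizons, and the IPMs can be faster for dense instances or very many actions per state. Exact algorithms, whose cost does not depend on $\epsilon$, are a separate line of work with larger polynomial bounds; see \cite{GST26}.

\subsection{Overview of approach}

\paragraph{Policy coordinates.}
Given a fully mixed policy, we measure occupancies relative to those of the policy, and we measure values by their Bellman residuals under the policy. In these coordinates the linear program has a constraint matrix $B$ that can be applied with one policy evaluation. A comparison with spanning trees shows that $B$ is $4$-bounded. Shrinking the optimality gap by a constant factor is then an instance of Theorem~\ref{thm:ineq} with $R=O(\Atot)$.

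\paragraph{Implicit steps.}
To prove Theorem~\ref{thm:ineq} we embed $K$ in a skew-symmetric matrix $M$, and rescale so that the solution has $\ell_1$ norm $k\approx\sqrt R$ and the tolerance is $1/k$. An entropic proximal point method with unit step size then converges in $\Ot(k)$ steps. Each step is a nonlinear equation with Jacobian $W^{-1}+M$, where the diagonal matrix $W$ holds roughly the magnitudes of the coordinates. Because the minors are bounded, only $\Ot(k)$ singular values of $W^{1/2}MW^{1/2}$ exceed $1$. A dense preconditioner of order $\Ot(k)$ should therefore suffice, and applying it costs $\Ot(k^2)=\Ot(R)$. Learning a low-rank part of the matrix to save products is also the idea behind the zero-sum game algorithm of Karmarkar, O'Carroll and Sidford \cite{KOS25}. Two obstacles remain.

\paragraph{Multiscale anchors.}
First, the preconditioner takes $\Ot(k)$ products to build, which is our whole budget, and it depends on $W$. The usual analysis allows the iterates to travel $k^{3/2}$ in $\ell_1$, enough to replace $W$ about $\sqrt k$ times. We therefore tie the iterate to logarithmically many \emph{anchors}. The $j$th anchor is a moving average at time scale $2^j$ and pulls with strength $2^{-j}$. This resembles recursive regularization \cite{All18}, but its purpose is to damp oscillations at every frequency. We show that the constant-factor changes of the weights, each counted by its size, total only $\Ot(k)$.

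\paragraph{Heavy coordinates.}
Second, a short step may change a very small coordinate by a large factor, so that linearization fails. A leverage score detects such coordinates in advance, and we permanently raise their weights, in the spirit of width reduction \cite{CKM11}. Each such event multiplies a determinant by a constant. Bounded minors cap that determinant, so there are only $\Ot(k)$ events.

\paragraph{Our method.}
With these two changes, each step needs only logarithmically many linear solves, and the systems drift slowly. We maintain a solver by leverage score sampling, adding noise to hide the sample as in Lee and Sidford \cite{LS15}. The small matrix that results is never formed. We learn a preconditioner for it by space dilations \cite{Sho70}.

\subsection{Notation and paper outline}

\paragraph{General notation.}
Inequalities, ratios and $(\cdot)_+=\max\{\cdot,0\}$ act entrywise on vectors. We write $\be_i$ for a unit vector, $M_i$ for row $i$ of $M$ viewed as a column vector, $X=\diag(x)$, $W=\diag(w)$, and $\norm p_w^2=\sum_iw_ip_i^2$. Running times count operations on real numbers. We do not optimize logarithmic factors.

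\paragraph{DMDP.}
Let $m=\Atot$. Let $E\in\{0,1\}^{m\times n}$ map each state-action pair to its state, and set
\[
A=E-\gamma P,\qquad \cX=\{x\ge0:A^\top x=\one\}.
\]
We use the following standard facts \cite{Put94}. A randomized stationary policy $\pi$ with transition matrix $P^\pi$ has state occupancy $d=(I-\gamma P^\pi)^{-\top}\one\ge\one$. Its \emph{occupancy vector} is $x^\pi_a=\pi_ad_s$, for $a$ at $s$. The map $\pi\mapsto x^\pi$ is a bijection onto $\cX$, with $\norm{x^\pi}_1=n/(1-\gamma)$ and $r^\top x^\pi=\one^\top v^\pi$. Also $Av^\star\ge r$, and $Av\ge r$ implies $v\ge v^\star$. We evaluate policies with the following special case of the solvers for diagonally dominant systems.

\begin{theorem}[\cite{CKK18}, with the reductions of \cite{CKP16}]\label{thm:lap}
For a row-stochastic $n\times n$ matrix $P^\pi$, the matrix $(I-\gamma P^\pi)^{-1}$ has a product oracle of cost $\nnz(P^\pi)\,\mathrm{polylog}(2n/(1-\gamma))$.
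\end{theorem}

\paragraph{Outline.}
Section~\ref{sec:minors} bounds the minors. Section~\ref{sec:solver} gives the linear system solver, and Section~\ref{sec:anchor} uses it to prove Theorem~\ref{thm:ineq}. Section~\ref{sec:offline} proves Theorem~\ref{thm:main} and Corollary~\ref{cor:avg}.

\section{Bounded minors}\label{sec:minors}

In this section we record two facts about bounded matrices and then show that DMDPs give rise to them. Boundedness is unaffected by transposition, negation and padding with zeros. A matrix with entries in $[-\Gamma,\Gamma]$ is $\Gamma$-bounded if it is diagonal or has only one nonzero row or column.

\begin{lemma}\label{lem:sum}
The sum of two $\Gamma$-bounded matrices is $4\Gamma$-bounded.
\end{lemma}
\begin{proof}
By multilinearity and Laplace expansion, a $j\times j$ minor of the sum is a signed sum of $\binom{2j}{j}\le4^j$ terms. Each term is a minor of the first matrix times the complementary minor of the second.
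\end{proof}

\begin{lemma}\label{lem:det}
If $K$ is $1$-bounded and $a,b\ge0$, then $\log\det(I+\diag(a)K\diag(b)K^\top)\le2\sqrt{\norm a_1\norm b_1}$.
\end{lemma}
\begin{proof}
Expand into principal minors and apply the Cauchy--Binet formula. The determinant equals
\[
\sum_{|U|=|V|}\det(K_{U,V})^2\prod_{i\in U}a_i\prod_{i\in V}b_i\le\sum_{j\ge0}\frac{(\norm a_1\norm b_1)^j}{(j!)^2}\le\exp\Big(2\sqrt{\norm a_1\norm b_1}\Big).\qedhere
\]
\end{proof}

Let $x=x^\pi>0$ have state occupancy $d$. Define
\begin{equation}\label{eq:B}
L=E^\top XA=\diag(d)(I-\gamma P^\pi),\qquad B=XAL^{-1}.
\end{equation}
Then $E^\top B=I$ and $L^\top\one=A^\top x=\one$.

\begin{lemma}\label{lem:B}
The matrix $B$ is $4$-bounded.
\end{lemma}
\begin{proof}
Fix a set $U$ of $j$ rows and a set $V$ of $j$ columns. Let $\mathcal K$ consist of $V$ and the states of the pairs in $U$, so that $\ell=|\mathcal K|\le2j$. We first eliminate all other states.

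Let $J\in\R^{\mathcal S\times\mathcal K}$ be the discounted hitting matrix of $\mathcal K$ under $\pi$. Its rows in $\mathcal K$ form the identity, and its other rows satisfy $J=\gamma P^\pi J$. Then $J\ge0$, $J\one\le\one$, and the rows of $LJ$ outside $\mathcal K$ vanish. Let $S$ be the $\ell\times\ell$ matrix formed by the remaining rows of $LJ$. Its column sums are $\one^\top S=\one^\top LJ=\one^\top J>0$.

Add a sink $0$ and set $\be_0=0$. For a pair $a$ at $s\in\mathcal K$, row $a$ of $\gamma PJ$ is nonnegative with sum at most $1$. Hence row $a$ of $XAJ$ can be written as
\[
\sum_{t\in\mathcal K\cup\{0\}}f_{at}\,b_{at}^\top,\qquad f_{at}\ge0,\quad b_{at}=\be_s-\be_t .
\]
Call $(a,t)$ an edge. Row $s$ of $S$ is the sum of these rows over the pairs at $s$. Since $2v_s(v_s-v_t)=(v_s-v_t)^2+(v_s^2-v_t^2)$, we have
\[
S+S^\top=\sum_{a,t}f_{at}b_{at}b_{at}^\top+\diag(S^\top\one).
\]
In particular $S_0=(S+S^\top)/2$ is positive definite. The matrix $S_0^{-1/2}SS_0^{-1/2}$ is the identity plus a skew-symmetric matrix, so its determinant is at least $1$. Therefore $S$ is invertible and
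\begin{equation}\label{eq:trees}
\det\Big(\sum_{a,t}f_{at}b_{at}b_{at}^\top\Big)\le2^\ell\det S_0\le2^\ell\det S .
\end{equation}

The columns of $L^{-1}$ indexed by $\mathcal K$ are $JS^{-1}$. Let $S'$ be $S$ with its rows in $V$ replaced by the rows of $XAJ$ in $U$. Then $S'S^{-1}$ consists of $B_{U,\mathcal K}$ and the unit rows indexed by $\mathcal K\setminus V$, so $|\det B_{U,V}|=|\det S'|/\det S$.

From each unreplaced row $s$ of $S'$, subtract the rows of those pairs in $U$ that are at $s$. The rows of $S'$ are now sums of $f_{at}b_{at}^\top$ over pairwise disjoint sets of edges. Expand the determinant multilinearly. Each set of $\ell$ edges occurs at most once. Its vectors $b_{at}$ have determinant $0$ or $\pm1$, since incidence matrices are totally unimodular. By Cauchy--Binet, $|\det S'|$ is therefore at most the left side of \eqref{eq:trees}. Hence $|\det B_{U,V}|\le2^\ell\le4^j$.
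\end{proof}

\section{Maintaining a linear system solver}\label{sec:solver}

In this section $M\in[-1,1]^{N\times N}$ is skew-symmetric and has a product oracle of cost $T$. We fix an integer $\Lambda\ge C_0\log(2N)$, where $C_0$ is a sufficiently large absolute constant. Constants in $O(\cdot)$ do not depend on $C_0$, and $\Ot(\cdot)$ hides powers of $\Lambda$.

In this section and the next, all matrices that we apply have norm $e^{O(\Lambda)}$, and every inner loop is a contraction or a power iteration with $O(\Lambda)$ steps. We call the oracle, and invert scalar functions, to accuracy $e^{-C\Lambda}$ for a large constant $C$. The resulting errors in the inner loops are negligible and we omit them. The error carried by the outer loop is tracked explicitly in Section~\ref{sec:anchor}.

For weights $w>0$ define
\begin{gather*}
M_w=W^{1/2}MW^{1/2},\qquad Z_w=(I+M_w)^{-1},\qquad H_w=W^{-1}+M^\top WM,\\
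\tau_i(w)=w_iM_i^\top H_w^{-1}M_i,\qquad \bar\tau_i(w)=\tau_i(w)+1/N .
\end{gather*}
Thus $\tau_i\in[0,1]$ is the leverage score of the term $w_iM_iM_i^\top$ in $H_w$.

\begin{lemma}\label{lem:tau}
\textup{(a)} We have $\norm{Z_w}_2\le1$. Row $i$ and column $i$ of $I-Z_w$ both have squared norm $\tau_i$, and $1-\tau_i=(Z_w)_{ii}=(H_w^{-1})_{ii}/w_i$.

\textup{(b)} If $w/4\le w'\le4w$, then $H_{w'}$ is within a factor $4$ of $H_w$, each $\tau_i(w')$ is within a factor $16$ of $\tau_i(w)$, and $\norm{\tau(w')-\tau(w)}_1=O\big(\sum_{j:w'_j\ne w_j}\tau_j(w)\big)$.
\end{lemma}
\begin{proof}
Write $Z=Z_w$. Since $M_w$ is skew-symmetric,
\[
ZZ^\top=Z^\top Z=(Z+Z^\top)/2=(I+M_w^\top M_w)^{-1}=W^{-1/2}H_w^{-1}W^{-1/2}.
\]
Also $I-Z=M_wZ$. Hence $(I-Z)^\top(I-Z)=(I-Z)(I-Z)^\top=I-ZZ^\top=M_wZZ^\top M_w^\top$. The last matrix has diagonal $\tau$, which proves (a).

The first two claims of (b) follow from the definitions. Differentiating $Z_{ii}=((I+WM)^{-1})_{ii}$ gives $\partial\tau_i/\partial\log w_j=Z_{ij}(I-Z)_{ji}$. For $i=j$ this is $\tau_j(1-\tau_j)$. For $i\ne j$ it is $-(I-Z)_{ij}(I-Z)_{ji}$. By (a) and Cauchy--Schwarz, $\sum_i|\partial\tau_i/\partial\log w_j|\le2\tau_j$. Now integrate along the segment from $\log w$ to $\log w'$.
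\end{proof}

The next subroutine learns a preconditioner $Y$ for a positive definite $\ell\times\ell$ matrix $G$ that is available only through products. We call $Y$ \emph{accurate} if $\frac14I\preceq Y^\top GY\preceq4I$, and we measure progress by
\[
\Pi(G,Y)=\tr(Y^\top GY)-\log\det(Y^\top GY)-\ell\ \ge0 .
\]
For a positive semidefinite matrix, \code{Power} denotes $O(\Lambda)$ steps of the power method from a random start. With probability $1-e^{-\Lambda}$ it returns a unit vector whose Rayleigh quotient is at least $15/16$ of the top eigenvalue \cite{KW92}.

\begin{algorithm2e}[ht]
\caption{$\code{Repair}(G,Y)$}\label{alg:repair}
\While{true}{
$v=\code{Power}(Y^\top GY)$\;
\eIf{$v^\top Y^\top GYv\ge3$}{$Y\gets Y(I+(2^{-1/2}-1)vv^\top)$\;}{
$v=\code{Power}(4I-Y^\top GY)$\;
\lIf{$v^\top Y^\top GYv>1/2$}{\Return $Y$}
$Y\gets Y(I+(2^{1/2}-1)vv^\top)$\;}
}
\end{algorithm2e}

\begin{lemma}\label{lem:repair}
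\textup{(a)} If its calls to \code{Power} succeed, \code{Repair} returns an accurate $Y$, and every round but the last lowers $\Pi$ by at least $1/6$. A round takes $O(\Lambda)$ products with $G$ and $O(\Lambda\ell^2)$ further time.

\textup{(b)} Suppose $Y$ is accurate for $G=\sum_bg_bg_b^\top$. If some of the terms are multiplied by factors in $[1/4,4]$, then $\Pi$ rises by at most $16\sum g_b^\top G^{-1}g_b$, summed over those terms.
\end{lemma}
\begin{proof}
Multiplying $Y$ by $I+(\sqrt t-1)vv^\top$ changes $\Pi$ by $(t-1)v^\top Y^\top GYv-\log t$. This is below $-1/6$ in both cases of the algorithm. On termination the top eigenvalue of $Y^\top GY$ is below $4$. Its least eigenvalue $\lambda$ satisfies $\frac{15}{16}(4-\lambda)<\frac72$, so $\lambda>1/4$.

For (b), let $G'$ be the new matrix and let $\Sigma$ be the stated sum. Since $YY^\top\preceq4G^{-1}$, the trace rises by at most $12\Sigma$. By concavity, $\log\det G-\log\det G'\le\tr(G'^{-1}(G-G'))\le4\Sigma$.
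\end{proof}

We now combine \code{Repair} with sampling. The cost of the resulting data structure is governed by the leverage scores of the weights that change.

\begin{lemma}\label{lem:ds}
Fix a constant $C$. There is a data structure that stores weights $w\in[e^{-2\Lambda},e^{2\Lambda}]^N$, initially $\one/N$, and supports the following operations for any $w'$ with $w/4\le w'\le4w$.
\begin{itemize}
\item $\code{Solve}(w',g)$ returns $Z_{w'}g$ up to error $e^{-C\Lambda}\norm g_2$.
\item $\code{Scores}(w')$ returns $\hat\tau$ with $\bar\tau(w')/2\le\hat\tau\le2\bar\tau(w')$.
\item $\code{Update}(w')$ replaces $w$ by $w'$, at a \emph{charge} of $\sum_{i:w'_i\ne w_i}\bar\tau_i(w)$.
\end{itemize}
Operations may depend on earlier answers. Let $1\le V\le e^{\Lambda/2}$. With probability $3/4$, for as long as the number of operations and the total charge are at most $V$, all answers are correct, the total time is $\Ot(V(T+V^2))$, and the space is $\Ot(N+V^2)$. The number of oracle calls is then $\Ot(V)$.
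\end{lemma}
\begin{proof}
\emph{Stored data.} We keep lazy estimates $\tilde\tau_i=\Theta(\bar\tau_i(w))$. Initially $\tau_i\le1/N$, and we set $\tilde\tau_i=1/N$. Independent uniform thresholds $\upsilon_i\in[0,1]$ are drawn once. Let $p_i=\min\{1,\Lambda^2\tilde\tau_i\}$, and let $\sigma_i=1/p_i$ if $\upsilon_i\le p_i$ and $\sigma_i=0$ otherwise. Let $\cI$ be the set of indices that have ever had $\sigma_i>0$. For $i\in\cI$ put $c_i=w_i\sigma_i+c_0$, where $c_0=e^{-2\Lambda}N^{-3}$, so that $c_0M^\top M\preceq W^{-1}/N$. Writing $M_\cI$ for the rows of $M$ in $\cI$, define
\[
\tilde H=W^{-1}+M_\cI^\top\diag(c)M_\cI,\qquad G=\diag(c)^{-1}+M_\cI WM_\cI^\top .
\]
By the Woodbury identity,
\begin{equation}\label{eq:wood}
\tilde H^{-1}=W-WM_\cI^\top G^{-1}M_\cI W .
\end{equation}
A product with $G$ takes two oracle calls. We store an accurate $Y$ for $G$ explicitly. Call the sample \emph{good} if $\tilde H$ is within a factor $3$ of $H_w$.

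\emph{Queries.} We have $Z_{w'}=(I-M_{w'})W'^{-1/2}H_{w'}^{-1}W'^{-1/2}$. If the sample is good, Richardson iteration preconditioned by $\tilde H^{-1}$ applies $H_{w'}^{-1}$ in $O(\Lambda)$ steps. We apply $\tilde H^{-1}$ by \eqref{eq:wood}, and we apply $G^{-1}$ by Richardson iteration preconditioned by $YY^\top$. We may assume that $C$ is large. \code{Solve} computes its answer to error $e^{-(C+3)\Lambda}\norm g_2$, and then adds to each coordinate independent noise, uniform on $[-1,1]\cdot e^{-(C+1)\Lambda}\norm g_2$. By Lemma~\ref{lem:tau}(a) and the Johnson--Lindenstrauss lemma, \code{Scores} can be implemented by applying $I-Z_{w'}$ to $O(\Lambda)$ fresh random sign vectors through \code{Solve}, as in \cite{SS11}. Each query takes $\Ot(T+|\cI|^2)$ time.

\emph{Updates.} An update has three steps.
\begin{enumerate}
\item Compute $\hat\tau=\code{Scores}(w')$. Reset $\tilde\tau_i$ to $\hat\tau_i$ if they differ by more than a factor $8$.
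\item Replace $W$ by $W'$ in $G$, keeping the old $c$, and call \code{Repair}.
\item Bring $\cI$ and $c$ up to date, one index at a time. A new index enters with $c_i=c_0$, and $Y$ is extended by the diagonal entry $\sqrt{c_0}$. Each $c_i$ is moved to its new value in $O(\Lambda)$ changes by factors of at most $2$. Call \code{Repair} after each insertion and each change.
\end{enumerate}
Step 3 also builds the initial structure. An insertion raises the trace in $\Pi$ by at most $2$. It does not lower the determinant, because the new Schur complement in $G$ is at least $1/c_0$. By Lemma~\ref{lem:repair}, each index handled in step 3 therefore accounts for $O(\Lambda)$ rounds of \code{Repair}. By Lemma~\ref{lem:repair}(b) and \eqref{eq:wood}, step 2 raises $\Pi$ by at most
\begin{equation}\label{eq:cols}
16\sum_{j:w'_j\ne w_j}\big(1-(\tilde H^{-1})_{jj}/w_j\big).
\end{equation}

\emph{An ideal execution.} Suppose first that \code{Solve} adds its noise to the exact answer. Then all answers, and hence the whole sequences of $w$ and $p$, are independent of the thresholds. Condition on these sequences, up to the point where the budget $V$ would be exceeded. We may assume that all calls to \code{Scores} are correct, since each fails with probability at most $e^{-\Lambda}$. By the matrix Chernoff bound \cite{Tro12}, the sample is good after each update with probability $1-e^{-\Lambda}$.

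Between consecutive resets of $\tilde\tau_i$, the score $\bar\tau_i$ changes by a factor of at least $2$. By Lemma~\ref{lem:tau}(b), the old and new values of $\tilde\tau_i$, summed over all resets of all indices, are $O(V)$. Step 3 handles $i$ only if $w_i$ or $\tilde\tau_i$ changes and $\upsilon_i$ lies below the old or the new $p_i$. The expected number of indices handled, counted with repetition, is thus $\Ot(V)$. This number also bounds $|\cI|$.

Next, $\mathbb E\tilde H\preceq(1+1/N)H_w$. By convexity of the matrix inverse and Lemma~\ref{lem:tau}(a), the $j$th term of \eqref{eq:cols} has expectation at most $1-(1-\tau_j)/(1+1/N)\le\bar\tau_j$. So \eqref{eq:cols} sums to $O(V)$ in expectation. By Markov's inequality, with probability $9/10$ both this sum and the number of indices handled are $\Ot(V)$. Since $\Pi\ge0$, there are then $\Ot(V)$ rounds of \code{Repair}, and the resource bounds follow.

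\emph{The real execution.} Couple the two executions, using the same thresholds. While their histories agree and the sample is good, the two noisy answers to a call of \code{Solve} are within total variation distance $Ne^{-2\Lambda}\le e^{-\Lambda}$. Altogether there are $\Ot(V)$ bad events, each of probability at most $e^{-\Lambda}$. A union bound finishes the proof.
\end{proof}

\section{Multiscale anchored proximal iteration}\label{sec:anchor}

In this section we prove Theorem~\ref{thm:ineq}. We derive it from the following homogeneous version.

\begin{theorem}\label{thm:cone}
Let $M\in\R^{N\times N}$ be skew-symmetric and $1$-bounded, with a product oracle of cost $T$, and let $k\ge1$. Suppose that some $z^\star\ge0$ satisfies
\[
\zeta^\star:=Mz^\star\ge0,\qquad z^\star_1=k,\qquad \norm{z^\star}_1+\norm{\zeta^\star}_1\le2k .
\]
With probability $2/3$, Algorithm~\ref{alg:anchor} makes $\Ot(k)$ oracle calls, runs in $\Ot(k(T+k^2))$ time, and returns $z$ with $z_1=1$, $z\ge-k^{-2}\one$ and $Mz\ge-k^{-2}\one$.
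\end{theorem}

\paragraph{Parameters and link functions.} Set
\[
\Lambda=\lceil C_0\log(2Nk)\rceil,\qquad\nu=\Lambda^{-2},\qquad\eta=\Lambda^{-7},\qquad\kappa=\eta^2,\qquad\beta_j=\frac{2^{-j}}{1-2^{-\Lambda}}\quad(1\le j\le\Lambda),
\]
so that $\sum_j\beta_j=1$. The algorithm keeps a growing set $\cH\subseteq[N]$ of \emph{heavy} coordinates, each with an offset $\theta_i^\circ$. For $i\in[N]$ define
\[
\phi_i(t)=\begin{cases}\sinh(t)/N,&i\notin\cH,\\ \sinh(t)/N+\eta(t-\theta_i^\circ),&i\in\cH,\end{cases}
\qquad\qquad\phi_{N+i}(t)=\nu(e^t-1).
\]
The hyperbolic sine is the link function of the hyperbolic entropy \cite{GHS20}. For all $2N$ functions, $\phi_i'$ is positive and convex, and $\log\phi_i'$ is $1$-Lipschitz.

\paragraph{State.} The algorithm stores $z\in\R^N$ and anchors $u^{(j)}=(\theta^{(j)},\lambda^{(j)})\in\R^N\times\R^N_{\ge0}$ for $1\le j\le\Lambda$. Their weighted mean is $\bar u=(\bar\theta,\bar\lambda)=\sum_j\beta_ju^{(j)}$. From these we derive
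\[
\theta_i=\phi_i^{-1}(z_i),\quad\lambda_i=(\bar\lambda_i-z_i)_+,\quad\zeta_i=\phi_{N+i}(\lambda_i),\quad h_i=\phi_i'(\theta_i),\quad w_i=\frac1{1/h_i+\zeta_i}.
\]
Let $u=(\theta,\lambda)$, so that $\phi(u)=(z,\zeta)$. The vector $\zeta\ge0$ plays the role of a slack for $Mz\ge0$. The proximal equation is $F(z)=0$, where
\[
F(z)=\theta-\bar\theta+Mz-\zeta-\be_1/k .
\]
The last term is a small constant force that pushes $z_1$ upward. The step size is set by
\[
D=1+\sum_{j=1}^\Lambda\beta_j\sum_{i=1}^{2N}\max\{\phi_i'(u_i),\phi_i'(u_i^{(j)})\}\,(u_i-u_i^{(j)})^2 .
\]

\begin{algorithm2e}[ht]
\caption{$\code{AnchoredProx}(M,k)$}\label{alg:anchor}
$z=0$, $a=0$, $\cH=\emptyset$, and $u^{(j)}=(-\be_1/k,\,0)$ for all $j$\;
\While{true}{
\While{some $i\notin\cH$ has $\zeta_i>1$ or $\code{Scores}(w)_i>4h_i/\eta$\label{ln:heavy}}{
add one such $i$ to $\cH$, with $\theta_i^\circ=\theta_i$\tcp*{leaves $u$ and $F(z)$ unchanged}
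}
$\alpha=\kappa/D$ and $a\gets a+\alpha z$\;
$u^{(j)}\gets u^{(j)}+\alpha\beta_j(u-u^{(j)})$ for all $j$ simultaneously\label{ln:anchor}\;
\lIf{$a_1\ge2\Lambda^2k^2$}{\Return $a/a_1$}
With $W$ frozen at its value before Line~\ref{ln:anchor}, repeat $z\gets z-(W^{-1}+M)^{-1}F(z)$ for $O(\Lambda)$ steps\label{ln:newton}\;
}
\end{algorithm2e}

Line~\ref{ln:newton} uses \code{Solve}, since $(W^{-1}+M)^{-1}=W^{1/2}Z_wW^{1/2}$. Until the proof of Theorem~\ref{thm:cone} we assume that all queries are answered correctly. After the loop at Line~\ref{ln:heavy}, every $i\in[N]$ then satisfies
\begin{equation}\label{eq:stable}
\bar\tau_i(w)\le8h_i/\eta,\qquad\text{and}\qquad\zeta_i\le1\ \text{ or }\ h_i\ge\eta .
\end{equation}
For heavy $i$ this holds because $h_i\ge\eta$. We will show that each iteration starts with
\begin{equation}\label{eq:inv}
\norm u_\infty\le\Lambda,\qquad\norm{u^{(j)}}_\infty\le\Lambda\ \text{ for all }j,\qquad\norm{F(z)}_2\le e^{-10\Lambda}.
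\end{equation}
This is true initially. We measure movement through the map $\rho:\R^{2N}\to\R^{2N}$ given by
\[
\rho_i(u)=\sqrt{\cosh(u_i)/N},\qquad\rho_{N+i}(u)=\sqrt{\nu e^{u_{N+i}}}\qquad(i\in[N]).
\]
It does not depend on $\cH$, and $|\rho_i'|\le\sqrt{\phi_i'}$ in each of the $2N$ coordinates. The first lemma shows that Line~\ref{ln:newton} restores the proximal equation.

\begin{lemma}\label{lem:step}
Suppose that \eqref{eq:inv} has held at the start of every iteration up to the current one, and that this iteration reaches Line~\ref{ln:newton}. Then it ends with $\norm{F(z)}_2\le e^{-10\Lambda}$. Lines~\ref{ln:anchor}--\ref{ln:newton} change each $w_i$ and $h_i$ by a factor $1\pm O(1/\Lambda)$, and they move $\rho(u)$ by $O(\alpha\sqrt D)$ in $\ell_2$.
\end{lemma}
\begin{proof}
Plain symbols denote values just before Line~\ref{ln:anchor}, and $\bar u^+$ and $F^+$ refer to the moved anchors. Since $\bar u^+-\bar u=\alpha\sum_j\beta_j^2(u-u^{(j)})$, \eqref{eq:inv} and Jensen's inequality give
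\begin{equation}\label{eq:move}
\norm{\bar u^+-\bar u}_\infty\le2\kappa\Lambda,\qquad\sum_{i=1}^{2N}\phi_i'(u_i)(\bar u_i^+-\bar u_i)^2\le\alpha^2D .
\end{equation}

\emph{The equation is nearly linear.} Let $f_i(t)=\phi_i^{-1}(t)-\phi_{N+i}((\bar\lambda_i^+-t)_+)$, and consider the interval $|t-z_i|\le h_i/\Lambda^2$. On it $\phi_i^{-1}$ stays within $2/\Lambda^2$ of $\theta_i$, so its derivative is $(1\pm O(\Lambda^{-2}))/h_i$. For the second term of $f_i$, note that $h_i\le|z_i|+2$ and $z_i\ge-\lambda_i\ge-\Lambda$. There are two cases.

If $z_i\ge2\Lambda$, call $i$ \emph{inactive}. Then $t\ge\Lambda\ge\max\{\bar\lambda_i,\bar\lambda_i^+\}$ on the interval, so $\lambda_i=\zeta_i=0$ and the second term vanishes.

Otherwise call $i$ \emph{active}. Then $h_i\le3\Lambda$, so
\begin{equation}\label{eq:active}
\nu\le3/(\Lambda h_i)\qquad\text{and}\qquad\phi'_{N+i}(\lambda_i)=\zeta_i+\nu\le1/w_i .
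\end{equation}
On the interval, $(\bar\lambda_i^+-t)_+$ is within $4/\Lambda$ of $\lambda_i$. Hence both the value of $\phi_{N+i}((\bar\lambda_i^+-t)_+)$ and the absolute value of its slope are $\zeta_i\pm O(\zeta_i/\Lambda+\nu)$.

In both cases $w_if_i'=1\pm O(1/\Lambda)$ almost everywhere on the interval. The same estimates prove the claim about $w_i$ and $h_i$, provided that $z_i$ stays in the interval. Write
\[
F^+(z+Wp)=F^+(z)+(I+MW)p+\mathcal N(p),\qquad\mathcal N_i(p)=f_i(z_i+w_ip_i)-f_i(z_i)-p_i,
\]
and define the norm
\[
\norm p_*=\max_i\frac{w_i}{h_i}|p_i|+\eta^{-1/2}\norm p_w .
\]
On the ball $\norm p_*\le\Lambda^{-2}$, each $z_i+w_ip_i$ lies in its interval. There $\mathcal N$ is $O(1/\Lambda)$-Lipschitz in both $\norm\cdot_*$ and $\norm\cdot_w$.

\emph{The linear part is stable.} Let $\mathcal R=(I+MW)^{-1}=W^{-1/2}Z_wW^{1/2}$. By Lemma~\ref{lem:tau}(a), \eqref{eq:stable} and $w_i\le h_i$, we have $\norm{\mathcal Rp}_w\le\norm p_w$ and
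\[
\frac{w_i}{h_i}|(\mathcal Rp-p)_i|\le\frac{\sqrt{w_i\tau_i}}{h_i}\norm p_w\le\sqrt{8/\eta}\,\norm p_w .
\]
Hence $\norm{\mathcal Rp}_*\le4\norm p_*$.

\emph{The initial residual is small.} We have
\[
|F_i^+(z)|\le|F_i(z)|+|\bar\theta_i^+-\bar\theta_i|+2(\zeta_i+\nu)|\bar\lambda_i^+-\bar\lambda_i|,
\]
where the last term is needed only for active $i$. The first term is negligible, because $D\le e^{2\Lambda}$ and so $\alpha\sqrt D\ge e^{-2\Lambda}$. By \eqref{eq:move} and \eqref{eq:active}, $\norm{F^+(z)}_w=O(\alpha\sqrt D)=O(\kappa)$. By \eqref{eq:move} and \eqref{eq:stable},
\[
\frac{w_i}{h_i}|F_i^+(z)|\le O(\kappa\Lambda)\,\frac{1+\zeta_i}{1+h_i\zeta_i}=O(\kappa\Lambda/\eta).
\]
Therefore $\norm{F^+(z)}_*=O(\Lambda^{-6})$.

In the variable $p$, Line~\ref{ln:newton} iterates $p\gets-\mathcal R(F^+(z)+\mathcal N(p))$ from $p=0$. This map sends the ball to itself and is a $\frac12$-contraction, so $O(\Lambda)$ steps reach the required residual. Its iterates satisfy $\norm p_w\le2\norm{F^+(z)}_w=O(\alpha\sqrt D)$.

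Finally, $\theta_i$ moves by $O(w_i|p_i|/h_i)$. For active $i$, $\lambda_i$ moves by at most $|\bar\lambda_i^+-\bar\lambda_i|+w_i|p_i|$, and for inactive $i$ it does not move. All these moves are at most $1$. By \eqref{eq:move} and \eqref{eq:active}, the squared movement of $\rho(u)$ is $O(\norm p_w^2+\alpha^2D)=O(\alpha^2D)$.
\end{proof}

For the next three lemmas, fix any number of completed iterations, each of which started with \eqref{eq:inv} and did not return. We also allow part of the next loop at Line~\ref{ln:heavy} to have been executed. Let $Q=\sum\alpha D$, summed over the completed iterations. Their number is $Q/\kappa$.

\begin{lemma}\label{lem:diss}
$Q=O(\Lambda^4(k+\eta|\cH|))$.
\end{lemma}
\begin{proof}
Let $y^\star=(z^\star,\zeta^\star)$. By the definition of $F$ and skew-symmetry,
\[
\ip{\theta-\bar\theta}{z-z^\star}=\ip{F(z)}{z-z^\star}+z_1/k-1+\ip{\zeta-\zeta^\star}{z}-\ip{\zeta}{z^\star}.
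\]
Also $\lambda-\bar\lambda=-z+(z-\bar\lambda)_+$, and the last vector is orthogonal to $\zeta$. So $\ip{\lambda-\bar\lambda}{\zeta-\zeta^\star}\le-\ip z{\zeta-\zeta^\star}$. By \eqref{eq:inv}, $\ip{F(z)}{z-z^\star}\le1/2$. Adding gives
\begin{equation}\label{eq:mono}
\ip{u-\bar u}{\phi(u)-y^\star}\le z_1/k-1/2 .
\end{equation}

Let $\Phi_i\ge0$ be the following antiderivatives of $\phi_i$. For $i\in[N]$, take $\Phi_i(t)=(\cosh t-1)/N$, plus $\eta(t-\theta_i^\circ)^2/2$ if $i$ is heavy, and take $\Phi_{N+i}(t)=\nu(e^t-1-t)$. Define
\[
\Psi=\sum_{j=1}^\Lambda\Big(\sum_{i=1}^{2N}\Phi_i(u_i^{(j)})-\ip{y^\star}{u^{(j)}}\Big).
\]
Initially $\Psi\le2\Lambda$, and always $\Psi\ge-2\Lambda^2k$. Making a coordinate heavy raises $\Psi$ by at most $2\eta\Lambda^3$.

Since $\log\phi_i'$ is $1$-Lipschitz, for $|s-t|\le2\Lambda$ we have
\[
|\phi_i(s)-\phi_i(t)|\ge\max\{\phi_i'(s),\phi_i'(t)\}\,(1-e^{-|s-t|})\ge\max\{\phi_i'(s),\phi_i'(t)\}\,\frac{|s-t|}{3\Lambda}.
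\]
By Taylor's theorem and convexity of $\phi_i'$, Line~\ref{ln:anchor} changes $\Psi$ by at most
\begin{align*}
&\alpha\ip{u-\bar u}{\phi(u)-y^\star}-\alpha\sum_j\beta_j\ip{u-u^{(j)}}{\phi(u)-\phi(u^{(j)})}+\frac{\alpha^2(D-1)}2\\
&\qquad\le\alpha\Big(\frac{z_1}k-\frac12\Big)-\frac{\alpha(D-1)}{4\Lambda}\le\frac{\alpha z_1}k-\frac{\alpha D}{4\Lambda},
\end{align*}
where we used \eqref{eq:mono} and $\alpha\le\kappa$. The algorithm has not returned, so $\sum\alpha z_1<2\Lambda^2k^2$. Summing gives $Q/(4\Lambda)\le2\Lambda+4\Lambda^2k+2\eta\Lambda^3|\cH|$.
\end{proof}

The next lemma is the reason for using many anchors. For a finite sequence of vectors $b=(b_0,b_1,\dots)$, define the seminorm $\norm\cdot_{\rm var}$ by
\[
\norm b_{\rm var}^2=\sum_i\ \max_{t_0<t_1<\cdots}\ \sum_l(b_{t_{l+1},i}-b_{t_l,i})^2 .
\]
The times may be chosen separately for each coordinate. Let $\cV=\norm{\rho(u)}^2_{\rm var}$, where $u$ is recorded at the start and after each completed iteration.

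\begin{lemma}\label{lem:var}
$\cV=O(\Lambda^2Q)$.
\end{lemma}
\begin{proof}
For real $s,s'$ we have $\frac12(s-s')^2\le\big|s|s|-s'|s'|\big|\le|s-s'|(|s|+|s'|)$. Apply the first inequality to each long jump, split the jump into single steps, and apply the second inequality and Cauchy--Schwarz. For every sequence $b$ this gives
\begin{equation}\label{eq:var}
\norm b_{\rm var}^2\le2\sum_t\norm{b_{t+1}-b_t}_2\,\big(2\norm{b_t}_2+\norm{b_{t+1}-b_t}_2\big).
\end{equation}
Put $u^{(0)}=u$. By the definition of $D$, for $j\ge1$ we have $\norm{\rho(u)-\rho(u^{(j)})}_2\le\sqrt{D/\beta_j}$, and one iteration moves $\rho(u^{(j)})$ by at most $\alpha\sqrt{\beta_jD}$. By Lemma~\ref{lem:step}, it moves $\rho(u^{(0)})$ by $O(\alpha\sqrt{\beta_1D})$. So the sequence $b^{(j)}=\rho(u^{(j-1)})-\rho(u^{(j)})$ has norm at most $2\sqrt{D/\beta_j}$ and increments $O(\alpha\sqrt{\beta_jD})$. The factors $\beta_j$ cancel in \eqref{eq:var}, and $\norm{b^{(j)}}_{\rm var}^2=O(Q)$.

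For the slowest anchor, the triangle inequality gives
\[
\norm{\rho(u^{(\Lambda)})}_{\rm var}\le\sum\alpha\sqrt{\beta_\Lambda D}\le\sqrt{\beta_\Lambda}\,Q\le\sqrt Q .
\]
The last step holds because $Q=O(\Lambda^4(k+N))$ by Lemma~\ref{lem:diss}. Now apply the triangle inequality to $\rho(u)=\rho(u^{(\Lambda)})+\sum_{j=1}^\Lambda b^{(j)}$.
\end{proof}

Bounded minors now let us close the estimates.

\begin{lemma}\label{lem:heavy}
$|\cH|=O(\Lambda^6k)$. Consequently $Q=O(\Lambda^4k)$ and $\cV=O(\Lambda^6k)$.
\end{lemma}
\begin{proof}
If $\zeta_i$ ever exceeds $1$, then $\rho_{N+i}$ has risen from $\sqrt\nu$ to above $1$. At most $4\cV$ coordinates do this. Let $\cH'$ be the set of the other heavy coordinates. Let $\bar w_i$ be the largest value that $h_i$ has taken at the recorded times or during the loop at Line~\ref{ln:heavy}. Since $\rho_i$ starts at $N^{-1/2}$,
\[
\norm{\bar w}_1\le2+2\cV+\eta|\cH| .
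\]
When $i\in\cH'$ became heavy, it had $\bar\tau_i>2h_i/\eta$. As $h_i\ge1/N$, this implies $\tau_i>w_i/\eta$, that is, $M_i^\top H_w^{-1}M_i>1/\eta$. At that moment $w\le\bar w$, and each earlier member $s$ of $\cH'$ had $w_s\ge1/(1/\eta+1)\ge\eta/2$. Hence
\[
H_w\succeq\diag(\bar w)^{-1}+\frac\eta2\sum_{s\in\cH'\text{ earlier than }i}M_sM_s^\top .
\]
Adding $\frac\eta2M_iM_i^\top$ to the right side therefore multiplies its determinant by at least $3/2$. Multiplying over $\cH'$ and using Lemma~\ref{lem:det}, we get
\[
|\cH'|\log\tfrac32\le\log\det\Big(I+\frac\eta2M_{\cH'}\diag(\bar w)M_{\cH'}^\top\Big)\le2\sqrt{\eta|\cH'|\norm{\bar w}_1}.
\]
So $|\cH'|=O(\eta\norm{\bar w}_1)$. With Lemmas~\ref{lem:diss} and~\ref{lem:var}, this gives $|\cH|=O(\Lambda^6k)+O(\Lambda^6\eta)|\cH|$. Since $\Lambda^6\eta=1/\Lambda$, the last term can be absorbed. In particular $\eta|\cH|=O(k)$, which gives the other two bounds.
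\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
\emph{The invariant.} Suppose \eqref{eq:inv} has held at the start of each iteration so far. Lemma~\ref{lem:step} restores the bound on $F$, and the new anchors are convex combinations of vectors bounded by $\Lambda$. By Lemma~\ref{lem:heavy}, every $\rho_i(u)^2$ is at most $2+2\cV=O(\Lambda^6k)$. Hence $\norm u_\infty\le\log(Nk\Lambda^8)+O(1)\le\Lambda$. So \eqref{eq:inv} always holds, and the algorithm returns after at most $Q/\kappa+1=\Ot(k)$ iterations.

\emph{The output.} Line~\ref{ln:anchor} adds $\alpha(u-\bar u)$ to $\sum_ju^{(j)}$, so $\norm{\sum\alpha(u-\bar u)}_\infty\le\Lambda(\Lambda+1)$. In every iteration,
\[
z\ge-(\lambda-\bar\lambda)\qquad\text{and}\qquad Mz\ge-(\theta-\bar\theta)+F(z).
\]
Summing with weights $\alpha$ gives $a\ge-2\Lambda^2\one$ and $Ma\ge-2\Lambda^2\one$. Dividing by $a_1\ge2\Lambda^2k^2$ gives the guarantee.

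\emph{The cost.} By \eqref{eq:inv}, the weights lie in the range required by Lemma~\ref{lem:ds}. We run that data structure on a lazy copy $\tilde w$ of $w$. After Line~\ref{ln:newton}, a single \code{Update} resets $\tilde w_i$ to $w_i$ for all $i$ with $w_i/\tilde w_i\notin[1/2,2]$. This is allowed by Lemma~\ref{lem:step}. When $i$ becomes heavy, we move $\tilde w_i$ to the new $w_i$ by $O(\Lambda)$ updates, each of charge at most $2$. There are $\Ot(k)$ operations in all, and the heavy coordinates contribute charge $\Ot(k)$ in this way.

It remains to bound the charge of the lazy resets. By \eqref{eq:stable} and Lemma~\ref{lem:tau}(b), a reset of $i$ has charge $O(\min\{1,h_i/\eta\})$. Since $\tilde w_i$ was last set, the quantity $1/h_i+\zeta_i$ has changed by more than a factor $2$, while $\phi_i$ has not changed. If $h_i$ has changed by a factor of at least $3/2$, then $\rho_i$ has changed by $\Omega(\sqrt{h_i})$. Otherwise, let $(h,\zeta)$ and $(h',\zeta')$ be the values at the two times, ordered so that $1/h'+\zeta'>2(1/h+\zeta)$. Then $\zeta'>2\zeta+1/(3h')$. Since $\zeta'>0$, we have $h'\le3\Lambda$, as in the proof of Lemma~\ref{lem:step}. So $\zeta'+\nu\ge2(\zeta+\nu)$, and $\rho_{N+i}$ has changed by $\Omega(\sqrt\nu)$.

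In both cases the charge is $O(1/\eta)$ times a squared change in a coordinate of $\rho(u)$. For each coordinate these changes occur over disjoint time intervals. The total is thus $O(\cV/\eta)=\Ot(k)$, and Lemma~\ref{lem:ds} applies with $V=\Ot(k)\le e^{\Lambda/2}$. All other work takes $\Ot(T)$ time per iteration, and its oracle calls fail with negligible probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
The entries of $K$ are $O(1)$, so the hypothesis gives $\norm c_\infty=O(R)$. Let $K'=[\,-c/R\ \ K\,]$. By Lemma~\ref{lem:sum}, there is a constant $\Gamma\ge1$ for which
\[
M=\frac1\Gamma\begin{pmatrix}0&-K'^\top\\K'&0\end{pmatrix}
\]
is $1$-bounded. Let $k=\sqrt{2\Gamma R}$. The vector $\frac kR(R,z^\star,0)$ satisfies the hypothesis of Theorem~\ref{thm:cone}. If the output is $(1,z',z'')$, then $z=Rz'$ satisfies $z\ge-\one/2$ and $Kz\ge c-\one/2$. To raise the success probability, make $O(\log(2/\delta))$ independent runs. Stop any run that exceeds its resource bounds, and check each output with the oracle.
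\end{proof}

\section{Offline algorithm}\label{sec:offline}

In this section we reduce solving a DMDP to logarithmically many instances of Theorem~\ref{thm:ineq}. For the sake of initialization we allow any rewards in $[-2m,2m]$. For $x$ with $A^\top x=\one$, not necessarily nonnegative, let
\[
\gap(x)=\one^\top v^\star-r^\top x=(Av^\star-r)^\top x .
\]
For positive $x\in\cX$ and $\mu>0$, define the \emph{width}
\[
\wid_\mu(x)=\max\{\norm{x'/x}_1:x'\in\cX,\ \gap(x')\le7m\mu\}.
\]
A policy is \emph{$\mu$-centered} if its occupancy vector $x$ is positive, $\gap(x)\le16m\mu$, and $\wid_\mu(x)\le128m$. The width is nondecreasing in $\mu$. Averaging $x'$ with an optimal occupancy vector shows that $\wid_{2\mu}\le2\wid_\mu$.

\begin{lemma}\label{lem:phase}
There is a procedure $\code{Improve}(\pi,\mu,r)$ that, given a $\mu$-centered policy, returns with probability $1-\delta$ a policy that is both $\frac34\mu$-centered and $2\mu$-centered. It runs in $\Ot(\nnz(P)\sqrt m)$ time, where $\Ot$ also hides powers of $|\log\mu|$.
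\end{lemma}
\begin{proof}
Let $x=x^\pi$, let $L$ and $B$ be as in \eqref{eq:B}, and put $g=X(r-Av^\pi)/\mu$. Then $E^\top g=0$. If $B^\top y=\one$, then $A^\top Xy=L^\top\one=\one$ and
\begin{equation}\label{eq:primal}
g^\top y=(\gap(x)-\gap(Xy))/\mu .
\end{equation}
For any $v\in\R^n$, the vector $q=L(v-v^\pi)/\mu$ satisfies
\begin{equation}\label{eq:dual}
Bq-g=X(Av-r)/\mu,\qquad q=E^\top(Bq-g).
\end{equation}
For $v=v^\star$, both vectors in \eqref{eq:dual} are nonnegative with $\ell_1$ norm $\gap(x)/\mu\le16m$. The entries of $B$ are at most $4$ in absolute value, so $\norm g_\infty\le80m$.

Consider the following system in the unknowns $y\in\R^m_{\ge0}$ and $q\in\R^n_{\ge0}$:
\begin{equation}\label{eq:system}
B^\top y\le\one,\qquad Bq-g\ge0,\qquad Bq-g+y/7\ge2\cdot\one,\qquad(\one^\top q-g^\top y)/m\le7 .
\end{equation}
Its matrix is $O(1)$-bounded by Lemmas~\ref{lem:sum} and~\ref{lem:B}. By Theorem~\ref{thm:lap}, the matrix and the right side have product oracles of cost $\Ot(\nnz(P))$.

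\emph{A small solution exists.} Let $x^c$ maximize $r^\top x'+7\mu\sum_a\log x'_a$ over $x'\in\cX$. By the optimality conditions, there is a $v^c$ with $Av^c-r=7\mu/x^c$. Then $v^c\ge v^\star$ and $\one^\top v^c-r^\top x^c=7m\mu$. So $\gap(x^c)$ and $\one^\top(v^c-v^\star)$ are both at most $7m\mu$.

Take $y=x^c/x$ and $q=L(v^c-v^\pi)/\mu$. Then $B^\top y=\one$, and \eqref{eq:dual} gives $Bq-g=7/y$ and $q\ge0$. Since $7/t+t/7\ge2$ for $t>0$, and $\one^\top q-g^\top y=y^\top(Bq-g)=7m$, this pair solves \eqref{eq:system}. Moreover $\norm y_1\le128m$ by the width bound, and
\[
\norm q_1=\norm{Bq-g}_1=(\one^\top v^c-r^\top x)/\mu\le23m .
\]
So the solution and its slacks have $\ell_1$ norm $O(m)$.

\emph{The new policy.} Let $c=10^{-3}$. After scaling the right side by $1/c$, Theorem~\ref{thm:ineq} with $R=O(m)$ finds a pair $(y,q)$ that violates each inequality, including nonnegativity, by at most $c$. This takes $\Ot(\nnz(P)\sqrt m)$ time, because $\nnz(P)\ge m$. Replace $y$ by $y+E(\one-B^\top y)$. This lowers no entry by more than $c$, and it does not change $g^\top y$. With $\sigma=Bq-g+2c\one$, we now have
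\[
B^\top y=\one,\quad y\ge-2c\one,\quad\sigma\ge0,\quad\sigma+y/7\ge2\cdot\one,\quad\one^\top q-g^\top y\le(7+c)m .
\]
Let $x^+=X(\one+y)/2$. Then $x^+\in\cX$ and $x^+\ge0.499x$.

Take any $x'=Xy'\in\cX$ with $\gap(x')\le7m\mu$. By \eqref{eq:primal} and $\norm{y'}_1\le128m$,
\begin{equation}\label{eq:cert}
0\le\sigma^\top y'=\one^\top q-g^\top y'+2c\norm{y'}_1\le(7+257c)m+(\gap(x')-\gap(Xy))/\mu .
\end{equation}
Choosing $x'$ optimal gives $\gap(Xy)\le7.3m\mu$, and hence $\gap(x^+)\le11.7m\mu$.

On the other hand $\gap(Xy)\ge-2c\gap(x)\ge-32c\,m\mu$. So \eqref{eq:cert} gives $\sigma^\top y'\le14.3m$ for every such $x'$. If $y_a<7$, then $\sigma_a\ge1$. If $y_a\ge7$, then $x_a^+\ge4x_a$. Therefore
\[
\norm{x'/x^+}_1\le\frac{14.3m}{0.499}+\frac{128m}4\le61m .
\]

It remains to account for inexact evaluation. By Theorem~\ref{thm:lap} and $d\ge\one$, we can compute $x^+$ to any entrywise relative error $\xi$. We return the policy obtained by normalizing this vector at each state. Its action probabilities have relative error $O(\xi)$, so its state occupancies differ from those of $x^+$ by $O(\xi n(1-\gamma)^{-2})$. For inverse-polynomial $\xi$, its occupancy vector is thus within $1\%$ of $x^+$ in every entry. That vector has gap at most $12m\mu$ and $\wid_\mu$ at most $64m$, which proves both claims.
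\end{proof}

To obtain a first centered policy, we use rewards for which the uniform policy is already centered. We then raise $\mu$ until the rewards no longer matter, which is a standard way to start an IPM.

\begin{algorithm2e}[ht]
\caption{$\code{SolveDMDP}(\epsilon,\delta)$}\label{alg:main}
Let $\pi$ be the uniform policy, let $\mu=1$, and compute $r^0$ with $-2/x^\pi\le r^0\le-1/x^\pi$\;
\lWhile{$\mu<n/(1-\gamma)$}{$\pi\gets\code{Improve}(\pi,\mu,r^0)$ and $\mu\gets2\mu$}
\lWhile{$\mu>\epsilon(1-\gamma)/(64m)$}{$\pi\gets\code{Improve}(\pi,\mu,r)$ and $\mu\gets\frac34\mu$}
Compute $v$ with $\norm{v-v^\pi}_\infty\le\epsilon(1-\gamma)/4$\;
\Return $v$ and a deterministic policy that is greedy with respect to $v$\;
\end{algorithm2e}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The uniform policy has occupancy vector $x\ge\one/m$, so $-2m\one\le r^0\le0$. For the rewards $r^0$, the optimal objective lies in $[-2m,0]$, and $\gap(x)\le2m$. If $\gap(x')\le7m$, then $\norm{x'/x}_1\le-(r^0)^\top x'\le9m$. So the uniform policy is $1$-centered, and by Lemma~\ref{lem:phase} the policy stays $\mu$-centered through the first loop.

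Once $\mu\ge n/(1-\gamma)$, every point of $\cX$ has gap at most $2m\mu$, both for $r^0$ and for $r$. Being $\mu$-centered then means the same for the two reward vectors. Hence the policy stays $\mu$-centered for $r$ through the second loop.

At the end $\norm{v^\star-v^\pi}_\infty\le\gap(x^\pi)\le\epsilon(1-\gamma)/4$, so $\norm{v-v^\star}_\infty\le\epsilon(1-\gamma)/2$. A policy that is greedy with respect to $v$ loses at most $2\gamma\norm{v-v^\star}_\infty/(1-\gamma)\le\epsilon$ \cite{SY94}. There are $O(\log(2m/((1-\gamma)\epsilon)))$ calls to \code{Improve}. We divide the failure probability evenly among them and the two other policy evaluations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:avg}]
We use the standard reduction to discounting. Shift $h$ so that $0\le h\le\Delta\one$, and set $\gamma=1-\epsilon/(2\Delta)$. A policy that attains the maxima has a transition matrix $P'$ and rewards $g^\star\one+(I-P')h$. Its discounted value is
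\[
\frac{g^\star}{1-\gamma}\one+h-(1-\gamma)(I-\gamma P')^{-1}P'h\ \ge\ \Big(\frac{g^\star}{1-\gamma}-\Delta\Big)\one .
\]
Let $\pi$ be the $\frac12$-optimal policy given by Theorem~\ref{thm:main}, and let $P^\infty$ be the Ces\`aro limit of the powers of $P^\pi$. The average reward vector of $\pi$ is
\[
P^\infty(I-\gamma P^\pi)v^\pi=(1-\gamma)P^\infty v^\pi\ge\big(g^\star-(1-\gamma)(\Delta+\tfrac12)\big)\one\ge(g^\star-\epsilon)\one.\qedhere
\]
\end{proof}

\section{Conclusion}

We showed that, at every horizon, optimizing a DMDP costs no more than $\Ot(\sqrt{\Atot})$ nearly linear time policy evaluations. The only property of the constraint matrix that the iteration uses is the bound on its minors, so Theorem~\ref{thm:ineq} may apply to other linear programs that have no fast Newton solver.

We have not determined the optimal running time. It remains open whether $\nnz(P)^{1+o(1)}$ time is possible with polylogarithmic dependence on the horizon and the accuracy. A nearer goal is to replace $\sqrt{\Atot}$ by $\sqrt n$. Our analysis does not give this, because the slacks of all actions count towards $R$. The logarithmic factors in our bounds are also large, and reducing them would be necessary for a practical method.

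\end{document}
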